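\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=22mm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cop}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Meas}{\mathfrak{M}_w^+}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\mix}{\partial_{12}}

\title{A Kernel Characterization of Bivariate\\ Measures of Concordance of Degree Two}
\author{Claude}
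\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a functional of bivariate copulas is a measure of concordance of degree at most two if and only if it is the expectation, at two independent observations from the copula, of a symmetric kernel that is supermodular in each argument, sign-equivariant under the symmetries of the square, integrable and normalized. The kernel is defined off a null set of coordinates, and this null set cannot always be removed. The result replaces the copula-indexed family of measures in the characterization of Koike and Tsunekawa by a single function, and their reciprocity identity by the symmetry of that function. We determine the kernel up to explicit null terms and obtain unbiased estimators when the margins are known. The restriction on the degree is sharp: for every $d\ge3$ we construct a measure of concordance of exact degree $d$ that is not the expectation of any integrable function of finitely many independent observations.
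\end{abstract}

\noindent\emph{MSC classification:} 62H20; 62H05; 60E15; 62G05.\\
\noindent\emph{Keywords:} copula; degree; Kendall's tau; measure of concordance; supermodularity; $U$-statistic.

\section{Introduction}

The axioms of \citet{scarsini1984} single out those functionals of a bivariate copula that measure concordance. Such functionals can be graded by their degree as polynomials along mixtures of copulas. Spearman's rho has degree one, and Kendall's tau has degree two.

In degree one, \citet{edwardstaylor2009} showed that one object suffices to describe a measure of concordance: it is the integral of $C-\Pi$ against a fixed measure, where $\Pi$ is the independence copula. Families of higher degree were built by \citet{edwards2004}, \citet{borroni2019} and \citet{manstavicius2022,manstavicius2025}. \citet{kt2026} then proved that the measures of concordance of degree at most two are exactly the functionals
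\begin{equation}\label{eq:intro-field}
 \kappa(C)=\int(C-\Pi)\dd\nu_\Pi+\int(C-\Pi)\dd\nu_C ,
\end{equation}
where $(\nu_C)$ is an \emph{admissible field}. Such a field consists of one measure for each copula, and every two of its members are linked by a reciprocity identity. Their theorem does not say what the solutions of this system of identities are.

We find all the solutions. Our main theorem states that the measures of concordance of degree at most two are exactly the functionals
\begin{equation}\label{eq:intro-kernel}
 \kappa(C)=\E\,h(X,Y),\qquad X,Y\text{ independent with distribution function }C,
\end{equation}
where $h$ is symmetric, supermodular in each argument, sign-equivariant under the symmetries of the square, integrable against one fixed measure, and normalized. The first three conditions are pointwise, with the coordinates ranging over a set of full Lebesgue measure, and none of the five quantifies over copulas. The field in \eqref{eq:intro-field} is recovered by averaging the mixed derivative of $h(X,\cdot)$. Thus every measure of concordance of degree two is built like Kendall's tau, whose kernel is $\operatorname{sign}\{(x_1-y_1)(x_2-y_2)\}$.

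Expressions of the form \eqref{eq:intro-kernel} have long been used to \emph{construct} coefficients, as in \citet{daniels1944} and \citet{borroni2019}. \citet[Example~3.12 and Corollary~4.4]{kt2026} compute the fields of Borroni's measures and give kernels for a particular family of their own. The sufficiency part of our theorem extends that computation. The main contribution is necessity. One cannot obtain $h$ by evaluating the polarization of $\kappa$ at point masses, because point masses are not copulas. Moreover, monotonicity of $\kappa$ constrains only averages over copulas, whereas supermodularity is required of every section of $h$. We extend the field to a positive operator on all bounded densities, differentiate this operator using reciprocity, and fix the values at discontinuities by a measurable selection.

Polynomial behaviour along mixtures is a classical necessary condition for the existence of an unbiased estimator; see \citet{halmos1946} and \citet{bickellehmann1969}. By \eqref{eq:intro-kernel}, it is also sufficient for measures of concordance of degree at most two when the margins are known. For this class, that gives one answer to the request of \citet{taylor2016} for systematic sample versions. We show that sufficiency fails in every degree $d\ge3$, even if arbitrarily many observations are allowed and no shape constraint is placed on the kernel.

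Section~\ref{sec:prelim} fixes notation and recalls the description by fields. Section~\ref{sec:main} contains the kernel characterization. Section~\ref{sec:estimation} treats estimation and higher degrees, and Section~\ref{sec:conclusion} lists open questions. The proofs are in the Appendices.

\section{Preliminaries}\label{sec:prelim}

Put $I=(0,1)$ and $S=I^2$. The set of bivariate copulas is $\Cop$, and $\mu_C$ is the probability measure on $S$ with distribution function $C$. The upper and lower Fr\'echet--Hoeffding bounds are $M$ and $W$. We abbreviate $\int f\dd m$ to $\pair mf$. A \emph{Radon measure} is a non-negative Borel measure on $S$ that is finite on compact sets. With $w(z)=\min\{z_1,z_2,1-z_1,1-z_2\}$, let $\Meas$ be the set of Radon measures $m$ such that $\pair mw<\infty$. Recall that $|C-\Pi|\le w$ for all $C\in\Cop$.

The group $\mathcal D_4$ of symmetries of the square acts on $\Cop$ by $\mu_{C^\gamma}=\gamma_\#\mu_C$. Let $\eps:\mathcal D_4\to\{-1,1\}$ be the homomorphism that equals $1$ at $(u,v)\mapsto(v,u)$ and $-1$ at $(u,v)\mapsto(1-u,v)$.

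\begin{definition}[Measure of concordance and degree]
A \emph{measure of concordance} is a map $\kappa:\Cop\to\R$ that is continuous under uniform convergence, is non-decreasing in the pointwise order, and satisfies $\kappa(M)=1$ and $\kappa(C^\gamma)=\eps(\gamma)\kappa(C)$ for all $C$ and $\gamma$. It has \emph{degree at most $d$} if $t\mapsto\kappa((1-t)C+tD)$ is a polynomial of degree at most $d$ on $[0,1]$ for all $C,D\in\Cop$. The least such $d$ is its \emph{exact degree}.
\end{definition}

The \emph{canonical polarization} of $\kappa$ is
\[
 b_\kappa(C,D)=2\kappa\Bigl(\frac{C+D}2\Bigr)-\frac{\kappa(C)+\kappa(D)}2 .
\]
For a measure of concordance, $b_\kappa(C^\gamma,D^\gamma)=\eps(\gamma)b_\kappa(C,D)$. Given measures $\nu=(\nu_C)_{C\in\Cop}$ in $\Meas$, put $\beta_\nu(C,D)=\pair{\nu_\Pi}{C-\Pi}+\pair{\nu_C}{D-\Pi}$. The field $\nu$ is \emph{admissible} if, for all $C,D\in\Cop$ and $\gamma\in\mathcal D_4$,
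\begin{enumerate}[label=(P\arabic*),nosep,leftmargin=*]
 \item $\nu_C\in\Meas$;
 \item $\pair{\nu_C-\nu_\Pi}{D-\Pi}=\pair{\nu_D-\nu_\Pi}{C-\Pi}$ (reciprocity);
 \item $\nu_{C^\gamma}=\gamma_\#\nu_C$;
 \item $\beta_\nu(M,M)=1$.
\end{enumerate}
We use the following result, which collects Lemma~3.8, Theorem~3.9 and Example~3.10 of \citet{kt2026}.

\begin{theorem}[Koike and Tsunekawa]\label{thm:KT}
The formula $\kappa(C)=\beta_\nu(C,C)$ defines a bijection from the admissible fields onto the measures of concordance of degree at most two. Under it, $b_\kappa=\beta_\nu$. The map $C\mapsto\nu_C$ is affine, and it is constant if and only if $\kappa$ is affine.
\end{theorem}

\section{The characterization with a single kernel}\label{sec:main}

Section~\ref{sec:kernels} introduces the kernels and attaches a measure to their sections. Section~\ref{sec:theorem} states the main theorem and gives examples.

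\subsection{Admissible kernels}\label{sec:kernels}

Call $J\subset I$ a \emph{full set} if it is Borel, has Lebesgue measure one, and satisfies $J=1-J$. Then $J^2$ is $\mathcal D_4$-invariant and $\mu_C(J^2)=1$ for every copula $C$. For a rectangle $R=[a_1,b_1]\times[a_2,b_2]$ with corners in $J^2$, let
\[
 \Delta_Rf=f(b_1,b_2)-f(a_1,b_2)-f(b_1,a_2)+f(a_1,a_2).
\]
A function $f:J^2\to\R$ is \emph{supermodular} if all these increments are non-negative. For a Lebesgue-integrable $f$, we write $\mix f$ for its mixed second derivative in the sense of distributions on $S$. Finally, put $\mu_*=\mu_\Pi+\mu_M+\mu_W$.

\begin{definition}[Admissible kernel]\label{def:kernel}
Let $J$ be a full set. A Borel function $h:J^2\times J^2\to\R$ is an \emph{admissible kernel} if, for all $x,y\in J^2$ and $\gamma\in\mathcal D_4$,
\begin{enumerate}[label=(K\arabic*),nosep,leftmargin=*]
 \item $h(x,y)=h(y,x)$;
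 \item $h(x,\cdot)$ is supermodular;
 \item $h(\gamma x,\gamma y)=\eps(\gamma)h(x,y)$;
 \item $h$ is integrable with respect to $\mu_*\otimes\mu_*$;
 \item $\int_0^1\int_0^1h((u,u),(v,v))\dd u\dd v=1$.
\end{enumerate}
\end{definition}

For such a kernel, set $m_x=\mix h(x,\cdot)$ if $h(x,\cdot)\in L^1(\mu_*)$, and $m_x=0$ otherwise. The single condition (K4) gives integrability for all copulas.

\begin{proposition}[Sections of a kernel]\label{prop:sections}
Let $h$ be an admissible kernel and $C,D\in\Cop$. Then $h\in L^1(\mu_C\otimes\mu_D)$, and $h(x,\cdot)\in L^1(\mu_*)$ for $\mu_C$-almost every $x$. Each $m_x$ belongs to $\Meas$, and so does
\begin{equation}\label{eq:field}
 \nu_C^h=\int m_x\,\mu_C(\mathrm dx).
\end{equation}
The integrals $A_h(C,D)=\int h\dd(\mu_C\otimes\mu_D)$ satisfy
\begin{equation}\label{eq:Ah}
 A_h(C,D)=A_h(C,\Pi)+\pair{\nu^h_C}{D-\Pi}.
\end{equation}
\end{proposition}

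We write $\kappa_h(C)=A_h(C,C)$, which is the expectation in \eqref{eq:intro-kernel}.

\subsection{The characterization theorem}\label{sec:theorem}

\begin{theorem}[Characterization with a single kernel]\label{thm:main}
\leavevmode
\begin{enumerate}[label=(\roman*),nosep,leftmargin=*]
 \item Every measure of concordance of degree at most two equals $\kappa_h$ for some admissible kernel $h$.
 \item For every admissible kernel $h$, the functional $\kappa_h$ is a measure of concordance of degree at most two. Its canonical polarization is $A_h$ and its admissible field is $\nu^h$.
\end{enumerate}
\end{theorem}

In particular, the admissible fields are precisely the mixtures \eqref{eq:field}. The next result describes the freedom in the choice of $h$ and reads the exact degree from it.

\begin{proposition}[Uniqueness and exact degree]\label{prop:unique}
Let $h$ and $h'$ be admissible kernels.
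\begin{enumerate}[label=(\roman*),nosep,leftmargin=*]
 \item We have $\kappa_h=\kappa_{h'}$ if and only if, for Lebesgue-almost all $(x,y)$,
 \begin{equation}\label{eq:null}
  h(x,y)-h'(x,y)=\sum_{i=1}^2\{a_i(x_i,y)+a_i(y_i,x)\},
 \end{equation}
 where $a_1,a_2\in L^1(I\times S)$ and $\int_0^1a_i(u,y)\dd u=0$ for almost all $y$.
 \item The measure $\kappa_h$ has exact degree two if and only if the distribution $\partial_{x_1}\partial_{x_2}\partial_{y_1}\partial_{y_2}h$ is non-zero.
\end{enumerate}
\end{proposition}

The set $I\setminus J$ has no effect on any expectation, but it cannot be left out of Definition~\ref{def:kernel}.

\begin{proposition}[The null set is needed]\label{prop:nullset}
There is a measure of concordance of degree at most two whose field consists of finite, absolutely continuous measures and which has no admissible kernel with $J=I$.
\end{proposition}

\begin{example}[Affine measures]
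Let $f\in L^1(\mu_*)$ be Borel and supermodular, with $f\circ\gamma=\eps(\gamma)f$ for all $\gamma$ and $\pair{\mu_M}f=1$. Then $h(x,y)=\{f(x)+f(y)\}/2$ is admissible, $\kappa_h(C)=\pair{\mu_C}f$, and the field is constantly $\mix f/2$.
\end{example}

\begin{example}[Product kernels]
Let $\lambda:(-1,1)\to\R$ be bounded, odd, non-decreasing and not identically zero. Put $k(u,v)=\lambda(u-v)$ or $k(u,v)=\lambda(u+v-1)$. Then
\[
 h(x,y)=k(x_1,y_1)\,k(x_2,y_2)\Big/\int_0^1\!\!\int_0^1k(u,v)^2\dd u\dd v
\]
is admissible. The first choice has the form considered by \citet{daniels1944}. It gives Spearman's rho for $\lambda(t)=t$, and Kendall's tau, with $m_x=4\delta_x$, for $\lambda=\operatorname{sign}$. The second choice with $\lambda=\operatorname{sign}$ gives the radial-cross measure of \citet{kt2026}.
\end{example}

\section{Unbiased estimation and higher degrees}\label{sec:estimation}

In this section the observations are drawn from the copula itself, which corresponds to known continuous margins. Say that $\kappa$ is \emph{estimable from $n$ observations} if there is a Borel function $H:S^n\to\R$ such that
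\begin{equation}\label{eq:estimable}
 H\in L^1(\mu_C^{\otimes n})\qquad\text{and}\qquad\kappa(C)=\int H\dd\mu_C^{\otimes n}
\end{equation}
for all $C\in\Cop$. Admissible kernels may be unbounded. Nevertheless, symmetry and supermodularity together give a second-moment bound after centering.

\begin{corollary}[Unbiased estimation]\label{cor:estimation}
A measure of concordance $\kappa$ is estimable from two observations if and only if it has degree at most two. In that case, let $\nu$ be its field. There is a symmetric Borel function $h^\circ$ on $S\times S$ such that, for every $C\in\Cop$ and independent $X^1,X^2,\ldots$ with law $\mu_C$, the statistic
\[
 U_n=\binom n2^{-1}\sum_{1\le i<j\le n}h^\circ(X^i,X^j)
\]
is unbiased and strongly consistent for $\kappa(C)$. If $\nu_C$ and $\nu_\Pi$ are finite, then
\[
 \operatorname{Var}(U_n)\le\frac2n\{\nu_C(S)+5\nu_\Pi(S)\}^2 .
\]
\end{corollary}

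One might expect a measure of degree $d$ to have a kernel in $d$ observations. This fails as soon as $d\ge3$.

\begin{theorem}[Sharpness in the degree]\label{thm:sharp}
For every integer $d\ge3$ there is a measure of concordance of exact degree $d$ that is not estimable from $n$ observations for any $n$. This remains true if \eqref{eq:estimable} is required only for copulas with a density bounded by $2$.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

A bivariate measure of concordance of degree at most two is described by one symmetric, separately supermodular kernel, and two is the largest degree for which a kernel of any kind always exists. We have not treated dimensions above two, nor the behaviour of $U_n$ when the margins are replaced by their empirical versions. The examples behind Theorem~\ref{thm:sharp} use infinitely many scales near the boundary of the square. It would be interesting to know up to which degree kernels exist for measures that are Lipschitz in the uniform norm.

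\appendix
\section*{Appendices}

\section{Proofs for Section~\ref{sec:kernels}}

We first fix notation for all the proofs. A family of Radon measures is \emph{Borel} if the integral of each $\psi\in C_c^\infty(S)$ is a Borel function of the parameter. Such a family is a measurable kernel, so its mixtures are defined. Let $\theta=2\cdot\ind_{(1/4,3/4)}$ and $F(s)=\int_0^s\theta(u)\dd u$. For $y,z\in S$, put
\[
 \phi_y(z)=\prod_{i=1}^2\bigl(\ind_{\{y_i<z_i\}}-F(z_i)\bigr),\qquad
 \xi(z)=\prod_{i=1}^2\bigl(z_i-F(z_i)\bigr).
\]
These functions have the following properties.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
 \item We have $|\phi_y|\le1$. For $y$ in a compact subset of $S$, the $\phi_y$ vanish outside a common compact subset of $S$.
 \item For a Radon measure $m$, the increment of $y\mapsto\pair m{\phi_y}$ over $[a_1,b_1]\times[a_2,b_2]$ is $m((a_1,b_1]\times(a_2,b_2])$. Hence this function is supermodular.
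 \item For every $C\in\Cop$ and $z\in S$,
 \[
  \int|\phi_y(z)|\,\mu_C(\mathrm dy)\le2w(z),\qquad
  \int\phi_y(z)\,\mu_C(\mathrm dy)=(C-\Pi+\xi)(z).
 \]
\end{enumerate}
Only the inequality needs comment. Bound one factor of $\phi_y(z)$ by $1$. The absolute value of the other has mean $s(1-F(s))+(1-s)F(s)$, where $s=z_i$. For $s\le1/2$ this is at most $2s$, because $F(s)\le s$. The case $s\ge1/2$ is symmetric.

The next lemma is a version of the classical identity for supermodular functions \citep{css1976,tchen1980}. We prove it because our functions are defined only on $J^2$ and need not be right-continuous.

\begin{lemma}[Supermodular functions]\label{lem:super}
Let $J$ be a full set, and let $f:J^2\to\R$ be Borel, supermodular and $\mu_*$-integrable. Then $m=\mix f$ belongs to $\Meas$, and
\begin{equation}\label{eq:sandwich}
 m(\operatorname{int}R)\le\Delta_Rf\le m(R)
\end{equation}
for every closed rectangle $R$ with corners in $J^2$. For all $C\in\Cop$,
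\begin{equation}\label{eq:hoeffding}
 \pair{\mu_C}{|f|}\le8\pair{\mu_*}{|f|},\qquad
 \pair{\mu_C}f=\pair{\mu_\Pi}f+\pair m{C-\Pi}.
\end{equation}
\end{lemma}

\begin{proof}
For any Lebesgue-integrable $f$ and any $\psi\in C_c^\infty(S)$,
\begin{equation}\label{eq:quotient}
 \pair{\mix f}\psi=\lim_{t\downarrow0}t^{-2}\int\psi(y)\,\Delta_{y+[0,t]^2}f\dd y .
\end{equation}
Hence $m$ is a non-negative distribution, that is, a Radon measure. By (F2), the locally bounded function $y\mapsto\pair m{\phi_y}$ also has mixed derivative $m$. Mollification shows that a locally integrable function with zero mixed derivative has zero increment over almost every rectangle. Therefore $\Delta_Rf=m(R)$ for almost every $R$. Both sides increase with $R$, so approximation from inside and outside gives \eqref{eq:sandwich}.

Only countably many horizontal and vertical lines carry $m$-mass. Thus
\begin{equation}\label{eq:mass}
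 \pair mw=\int_0^{1/2}m([u,1-u]^2)\dd u
 =\int_0^{1/2}\Delta_{[u,1-u]^2}f\dd u=\pair{\mu_M-\mu_W}f<\infty .
\end{equation}
Let $J'$ be the set of $u\in J$ for which $f(u,\cdot)$ and $f(\cdot,u)$ are integrable and the lines $\{u\}\times I$ and $I\times\{u\}$ are $m$-null. It has Lebesgue measure one. For $y,y'\in(J')^2$, \eqref{eq:sandwich} gives
\[
 f(y)-f(y_1,y_2')-f(y_1',y_2)+f(y')
 =\int\prod_{i=1}^2\bigl(\ind_{\{y_i<z_i\}}-\ind_{\{y_i'<z_i\}}\bigr)\,m(\mathrm dz).
\]
Integrating in $y'$ against $\theta\otimes\theta$, we find
\[
 f(y)=\pair m{\phi_y}+a_1(y_1)+a_2(y_2)-a_0,\qquad y\in(J')^2,
\]
where $\|a_1\|_1,\|a_2\|_1\le2\pair{\mu_\Pi}{|f|}$ and $|a_0|\le4\pair{\mu_\Pi}{|f|}$. Now \eqref{eq:hoeffding} follows from (F3), \eqref{eq:mass} and the uniform margins of $\mu_C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sections}]
The inequality in \eqref{eq:hoeffding} is trivial when its right-hand side is infinite, so it applies to every section of $h$. By Tonelli's theorem,
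\[
 \int|h|\dd(\mu_C\otimes\mu_D)\le8\int|h|\dd(\mu_C\otimes\mu_*)
 \le64\int|h|\dd(\mu_*\otimes\mu_*)<\infty .
\]
This proves both integrability claims. Lemma~\ref{lem:super} gives $m_x\in\Meas$. The family $(m_x)$ is Borel, since $\pair{m_x}\psi=\int h(x,y)\,\mix\psi(y)\dd y$ on the Borel set where $h(x,\cdot)\in L^1(\mu_*)$. Apply \eqref{eq:mass} and \eqref{eq:hoeffding} to $h(x,\cdot)$ and integrate against $\mu_C$. This gives $\pair{\nu_C^h}w=A_h(C,M)-A_h(C,W)<\infty$ and \eqref{eq:Ah}.
\end{proof}

\section{Proofs for Section~\ref{sec:theorem}}

\subsection{A measurable selection lemma}

Vague convergence controls integrals of $\phi_x$ only when $x$ avoids certain lines. We need limits at every $x$, and obtain them from a form of Helly's theorem with a parameter. Measurably chosen subsequences are a known device; see, for example, \citet{ks2001}.

\begin{lemma}[Measurable Helly selection]\label{lem:helly}
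Let $J$ be a full set. For $n\in\N$, let $(P_{u,n})_{u\in J}$ be a Borel family of Radon measures, and suppose that $P_{u,n}$ converges vaguely to a Radon measure $P_u$ for every $u\in J$. Then there are Borel maps $n_1<n_2<\cdots$ from $J$ to $\N$ such that the finite limit
\[
 p(u,x)=\lim_{k\to\infty}\pair{P_{u,n_k(u)}}{\phi_x}
\]
exists for all $(u,x)\in J\times S$. The function $p$ is Borel. For each $u\in J$ and $C\in\Cop$, we have $p(u,x)=\pair{P_u}{\phi_x}$ for $\mu_C$-almost every $x$.
\end{lemma}

\begin{proof}
Let $A_u$ consist of the rationals in $I$ and of all $t$ with $P_u(\{t\}\times I)+P_u(I\times\{t\})>0$. The set $\{(u,t):t\in A_u\}$ is Borel and has non-empty countable sections. By the Lusin--Novikov theorem \citep[Theorem~18.10]{kechris1995}, such a set is a countable union of Borel graphs. Hence there are Borel maps $t_j:J\to I$ with $A_u=\{t_j(u):j\in\N\}$.

Suppose that $\zeta_n$ are Borel functions on $J$ with $\sup_n|\zeta_n(u)|<\infty$ for each $u$. The recursion
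\[
 l_0=0,\qquad l_k(u)=\min\bigl\{n>l_{k-1}(u):|\zeta_n(u)-\liminf_{r\to\infty}\zeta_r(u)|<1/k\bigr\}
\]
defines a Borel subsequence along which they converge everywhere. Apply this successively to the countably many sequences $\pair{P_{u,n}}{\phi_{(t_i(u),t_j(u))}}$, which are bounded for each $u$ by (F1) and vague convergence. The diagonal subsequence $(n_k)$ is Borel, and the required limit exists for all $x\in A_u^2$.

Now fix $u\in J$ and any $x\in S$. Choose $x'\in A_u^2$ near $x$, with $x_i'=x_i$ whenever $x_i\in A_u$. Let $L\subset S$ be a compact set outside which $\phi_x$ and all such $\phi_{x'}$ vanish. Vague convergence gives
\[
 \limsup_{n\to\infty}\pair{P_{u,n}}{|\phi_x-\phi_{x'}|}
 \le\sum_{i:\,x_i\notin A_u}P_u\bigl(\{z\in L:|z_i-x_i|\le|x_i'-x_i|\}\bigr).
\]
The right-hand side tends to zero as $x'\to x$. Hence $\pair{P_{u,n_k(u)}}{\phi_x}$ is a Cauchy sequence, and $p$ is a pointwise limit of Borel functions. If $x_1,x_2\notin A_u$, then $\phi_x$ is continuous $P_u$-almost everywhere, so $p(u,x)=\pair{P_u}{\phi_x}$. Since $A_u$ is countable, this covers $\mu_C$-almost every $x$.
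\end{proof}

\subsection{Necessity part of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}~(i)]
Let $\kappa$ be a measure of concordance of degree at most two, and let $\nu$ be its admissible field.

\smallskip
\emph{Step 1: a positive extension of the field.}
Let $E=L^\infty(S)$ with respect to Lebesgue measure. Let $E_0$ be the subspace of those $f$ whose margins $\int f(\cdot,v)\dd v$ and $\int f(u,\cdot)\dd u$ are constant almost everywhere, and let $E_{00}\subset E_0$ be the subspace where they vanish.

A non-negative $f\in E_0$ has the form $ac$, where $a\ge0$ and $c$ is the density of a copula $C$. Put $Tf=a\nu_C$. Since the field is affine, $T$ is additive and positively homogeneous on this cone. In particular, $Tf\le\|f\|_\infty\nu_\Pi$. As $E_0$ contains the constants, $T$ extends to a positive linear map from $E_0$ into $\{r\nu_\Pi:r\in L^\infty(\nu_\Pi)\}$. The latter space is a Dedekind complete vector lattice because $\nu_\Pi$ is $\sigma$-finite.

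Kantorovich's extension theorem \citep[Theorem~1.32]{ab2006} states that a positive linear map into a Dedekind complete vector lattice extends positively and linearly from a subspace to the whole ordered vector space, provided that every vector is dominated by a member of the subspace. Here the constants dominate. We fix an extension to $E$, again called $T$. Then
\begin{equation}\label{eq:T}
 Tf\ge0\ \text{ if }f\ge0,\qquad |Tf|\le\|f\|_\infty\nu_\Pi\ \text{ for all }f\in E.
\end{equation}

For $g\in E_{00}$, put $\hat g(z)=\int_0^{z_1}\!\int_0^{z_2}g(u,v)\dd v\dd u$. For small $t>0$, the function $D=\Pi+t\hat g$ is a copula and $\nu_D=\nu_\Pi+tTg$. Thus (P2) gives, for $C\in\Cop$ and $g,g'\in E_{00}$,
\begin{equation}\label{eq:recip}
 \pair{Tg}{C-\Pi}=\pair{\nu_C-\nu_\Pi}{\hat g},\qquad
 \pair{Tg}{\hat g'}=\pair{Tg'}{\hat g}.
\end{equation}

\smallskip
\emph{Step 2: differentiation in one coordinate.}
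For $u\in I$ and $n\ge1$, let $e_{u,n}$ be the uniform probability density on $(u,u+(1-u)/(n+1))$. Define the Radon measures
\[
 P_{u,n}=T(e_{u,n}\otimes\theta),\qquad Q_{u,n}=T(\theta\otimes e_{u,n}),\qquad
 \Gamma=T(\theta\otimes\theta).
\]
For $0\le\psi\in C_c(S)$, the function $V_\psi(u)=\pair{T(\ind_{(0,u)}\otimes\theta)}\psi$ is non-decreasing on $[0,1]$, and $\pair{P_{u,n}}\psi$ is a difference quotient of $V_\psi$ at $u$. It is therefore Borel in $u$. By Lebesgue's theorem on monotone functions, it converges to the finite number $V_\psi'(u)$ for almost every $u$, and $\int_0^1V'_\psi(u)\dd u\le V_\psi(1)$. The same argument applies to $Q_{u,n}$.

Vague convergence can be tested on a fixed countable family of such $\psi$. Hence there are a full set $J$ and Borel families of Radon measures $(P_u)$ and $(Q_u)$ such that $P_{u,n}\to P_u$ and $Q_{u,n}\to Q_u$ vaguely for all $u\in J$. Moreover,
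\[
 \bar P:=\int_JP_u\dd u\le T(1\otimes\theta),\qquad
 \bar Q:=\int_JQ_u\dd u\le T(\theta\otimes1).
\]
The mass lost in the limit is the non-negative measure
\[
 \Sigma=T(1\otimes\theta)+T(\theta\otimes1)-\bar P-\bar Q .
\]
Each of $\bar P,\bar Q,\Gamma,\Sigma$ is at most $4\nu_\Pi$ and so lies in $\Meas$. The function $g_0=(1-\theta)\otimes(1-\theta)$ belongs to $E_{00}$, satisfies $\hat g_0=\xi$, and gives
\begin{equation}\label{eq:balance}
 \bar P+\bar Q+\Sigma-\Gamma=\nu_\Pi-Tg_0 .
\end{equation}

\smallskip
\emph{Step 3: differentiation in both coordinates.}
For $x\in S$, put $g_{x,n,n'}=(e_{x_1,n}-\theta)\otimes(e_{x_2,n'}-\theta)\in E_{00}$. For fixed $x$, the functions $\hat g_{x,n,n'}$ are continuous, are bounded by $1$, and vanish outside a common compact subset of $S$. They converge to $\phi_x$ at every point as $n,n'\to\infty$. By linearity and \eqref{eq:T},
\begin{equation}\label{eq:Kn}
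 K_{x,n,n'}:=T(e_{x_1,n}\otimes e_{x_2,n'})
 =Tg_{x,n,n'}+P_{x_1,n}+Q_{x_2,n'}-\Gamma\ \ge\ 0 .
\end{equation}

Let $\mathcal G=\{g\in E_{00}:\hat g\in C_c(S)\}$. For $g\in\mathcal G$, \eqref{eq:recip} and dominated convergence give
\[
 \pair{Tg_{x,n,n}}{\hat g}=\pair{Tg}{\hat g_{x,n,n}}\longrightarrow\pair{Tg}{\phi_x}.
\]
Consequently $\pair{K_{x,n,n}}{\hat g}$ converges for every $x\in J^2$. Each $\psi\in C_c^\infty(S)$ equals $\hat g$ for $g=\mix\psi\in\mathcal G$. Being non-negative, the measures $K_{x,n,n}$ therefore converge vaguely to a Radon measure $K_x$, and
\begin{equation}\label{eq:K}
 \pair{K_x}{\hat g}=\pair{Tg}{\phi_x}+\pair{P_{x_1}+Q_{x_2}-\Gamma}{\hat g},
 \qquad x\in J^2,\ g\in\mathcal G .
\end{equation}
In particular, $(K_x)$ is a Borel family. Take $g=\mix\psi$ and integrate \eqref{eq:K} against $\mu_C$. By (F3), \eqref{eq:recip} and \eqref{eq:balance},
\begin{align*}
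 \int\pair{K_x}\psi\,\mu_C(\mathrm dx)
 &=\pair{Tg}{C-\Pi+\xi}+\pair{\bar P+\bar Q-\Gamma}\psi\\
 &=\pair{\nu_C-\nu_\Pi+Tg_0+\bar P+\bar Q-\Gamma}\psi
 =\pair{\nu_C-\Sigma}\psi .
\end{align*}
Here Fubini's theorem is justified by \eqref{eq:T} and the inequality in (F3). Thus, for every copula $C$, including singular ones,
\begin{equation}\label{eq:disint}
 \int(K_x+\Sigma)\,\mu_C(\mathrm dx)=\nu_C .
\end{equation}

\smallskip
\emph{Step 4: a separately supermodular kernel.}
Apply Lemma~\ref{lem:helly} to $(P_{u,n})$, obtaining $(n_k)$ and $p$, and to $(Q_{u,n})$, obtaining $(n_k')$ and $q$. Define a real-valued Borel function on $J^2\times J^2$ by
\begin{equation}\label{eq:h0}
 h_0(x,y)=\pair{K_x+\Sigma}{\phi_y}+p(y_1,x)+q(y_2,x)+\pair{\Sigma-\Gamma}{\phi_x}.
\end{equation}
For fixed $x$, the first term is supermodular in $y$ by (F2), and each other term depends on at most one coordinate of $y$. Hence $h_0(x,\cdot)$ is supermodular.

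Now fix $y\in J^2$. Use \eqref{eq:K} with $g=g_{y,n,n'}$, and then \eqref{eq:Kn} at $y$. For all $x\in J^2$, this gives
\begin{multline*}
 \pair{K_x}{\hat g_{y,n,n'}}+\pair{P_{y_1,n}+Q_{y_2,n'}-\Gamma}{\phi_x}\\
 =\pair{K_{y,n,n'}}{\phi_x}+\pair{P_{x_1}+Q_{x_2}-\Gamma}{\hat g_{y,n,n'}} .
\end{multline*}
On the right, the first term is supermodular in $x$ by (F2), and the second is a function of $x_1$ plus a function of $x_2$. So the left-hand side is supermodular in $x$. Along $n=n_k(y_1)$ and $n'=n_k'(y_2)$, which do not depend on $x$, it converges at every $x\in J^2$ to $h_0(x,y)-\pair\Sigma{\phi_x+\phi_y}$. Pointwise limits preserve supermodularity, and so does adding $\pair\Sigma{\phi_x+\phi_y}$. Hence $h_0(\cdot,y)$ is supermodular.

\smallskip
\emph{Step 5: integration and symmetrization.}
Let $C,D\in\Cop$. By (F3), \eqref{eq:disint} and the last assertion of Lemma~\ref{lem:helly},
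\[
 \int|h_0|\dd(\mu_C\otimes\mu_D)\le2\pair{\nu_C+\bar P+\bar Q+\Sigma+\Gamma}w<\infty .
\]
The same facts, together with \eqref{eq:balance}, give
\begin{align*}
 \int h_0\dd(\mu_C\otimes\mu_D)
 &=\pair{\nu_C}{D-\Pi+\xi}+\pair{\nu_\Pi-Tg_0}{C-\Pi+\xi}\\
 &=\beta_\nu(C,D)+\pair{2\nu_\Pi-Tg_0}\xi .
\end{align*}
The second equality uses $\pair{Tg_0}{C-\Pi}=\pair{\nu_C-\nu_\Pi}\xi$, which is \eqref{eq:recip}. The last term is a finite constant. Subtracting it from $h_0$ gives a separately supermodular function $h_1$ whose integral against $\mu_C\otimes\mu_D$ is $b_\kappa(C,D)$.

Finally, put
\[
 h(x,y)=\frac1{16}\sum_{\gamma\in\mathcal D_4}\eps(\gamma)\{h_1(\gamma x,\gamma y)+h_1(\gamma y,\gamma x)\}.
\]
Conditions (K1) and (K3) hold by construction. If $f$ is supermodular, then so is $\eps(\gamma)f\circ\gamma$, which gives (K2). Each of the sixteen signed terms is integrable against $\mu_C\otimes\mu_D$, with integral $\eps(\gamma)b_\kappa(C^\gamma,D^\gamma)=b_\kappa(C,D)$. This gives (K4), (K5) and $\kappa_h=\kappa$.
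\end{proof}

\subsection{Sufficiency part of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}~(ii)]
Write $\nu=\nu^h$. Proposition~\ref{prop:sections} gives (P1). By (K3), $A_h(\Pi,\Pi)=0$, so (K1) and \eqref{eq:Ah} yield $A_h(C,\Pi)=A_h(\Pi,C)=\pair{\nu_\Pi}{C-\Pi}$. Inserting this in \eqref{eq:Ah} shows that $A_h=\beta_\nu$. The symmetry of $A_h$ is then (P2), and (K5) is (P4).

By (K3), $h(\gamma x,\cdot)=\eps(\gamma)\,h(x,\cdot)\circ\gamma^{-1}$. Since $\mu_*$ is $\mathcal D_4$-invariant and $\mix(f\circ\gamma^{-1})=\eps(\gamma)\gamma_\#\mix f$, we get $m_{\gamma x}=\gamma_\#m_x$. Integration against $\mu_C$ gives (P3). Hence $\nu$ is admissible, and Theorem~\ref{thm:KT} completes the proof.
\end{proof}

\subsection{Proposition~\ref{prop:unique}}

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
(i) If \eqref{eq:null} holds, then $\kappa_h$ and $\kappa_{h'}$ agree on copulas with a bounded density. These include the checkerboard copulas and so are dense in $\Cop$. By continuity, $\kappa_h=\kappa_{h'}$.

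Conversely, let $\kappa_h=\kappa_{h'}$ and $k=h-h'$. The polarizations agree, so $\iint k(x,y)f(x)f'(y)\dd x\dd y=0$ for all $f,f'\in E_0$. Define
\[
 (\mathsf Af)(x)=\int_0^1f(x_1,v)\dd v+\int_0^1f(u,x_2)\dd u-2\pair{\mu_\Pi}f .
\]
This operator is bounded on $L^1(S)$ and $L^\infty(S)$, is self-adjoint for their pairing, and satisfies $f-\mathsf Af\in E_0$ for $f\in L^\infty(S)$. Hence $(1-\mathsf A_x)(1-\mathsf A_y)k=0$ almost everywhere, where the subscript indicates the variable acted on. Equivalently,
\[
 k=\mathsf A_x(1-\mathsf A_y/2)k+\mathsf A_y(1-\mathsf A_x/2)k .
\]
The first term has the form $a_1(x_1,y)+a_2(x_2,y)$ with $a_1,a_2$ as required. Since $k$ is symmetric, the second is the same function with $x$ and $y$ interchanged.

(ii) Let $\psi,\psi'\in C_c^\infty(S)$, and let $t>0$ be so small that $D=\Pi+t\psi$ is a copula. By \eqref{eq:field},
\[
 \pair{\nu^h_D-\nu^h_\Pi}{\psi'}=t\iint h(x,y)\,\mix\psi(x)\,\mix\psi'(y)\dd x\dd y .
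\]
So the fourth derivative vanishes if and only if $\nu_D^h=\nu_\Pi^h$ for all such $D$. In that case, (P2) gives $\pair{\nu_C^h-\nu_\Pi^h}\psi=0$ for all $C$ and $\psi$. Thus the derivative vanishes if and only if the field is constant, and Theorem~\ref{thm:KT} applies.
\end{proof}

\subsection{Proposition~\ref{prop:nullset}}

\begin{proof}[Proof of Proposition~\ref{prop:nullset}]
For $k\ge1$, let $r_k=4^{-k-1}$ and $\Lambda_k(u)=(1-|u-1/4|/r_k)^+$. Put
\[
 \alpha_k(u)=\Lambda_k(u)-\Lambda_k(1-u),\qquad
 \eta_k(u)=\Lambda_k(u-2r_k)+\Lambda_k(1-u-2r_k),
\]
and let $a_k=\alpha_k\otimes\alpha_k$ and $c_k=\eta_k\otimes\eta_k$. Then $a_k\circ\gamma=\eps(\gamma)a_k$ and $c_k\circ\gamma=c_k$. The functions $\mix a_k$ and $\mix c_k$ have integral zero and $L^1$-norm $16$. Also $|\pair{\mu_C}{a_k}|,|\pair{\mu_C}{c_k}|\le2r_k$ for every $C$. For a constant $Z>0$, let $\nu_C$ have Lebesgue density
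\[
 Z^{-1}\sum_{k\ge1}\bigl\{\pair{\mu_C}{c_k}\,\mix a_k+\pair{\mu_C}{a_k}\,\mix c_k
 +2r_k(|\mix a_k|+|\mix c_k|)\bigr\}.
\]
These measures are non-negative, finite and non-zero, and they satisfy (P3). Integration by parts gives $\int(D-\Pi)\,\mix a_k\dd\mu_\Pi=\pair{\mu_D-\mu_\Pi}{a_k}$, and likewise for $c_k$, which yields (P2). Since $M>\Pi$ on $S$, we can choose $Z$ so that (P4) holds.

Suppose that the resulting measure of concordance has an admissible kernel $h$ with $J=I$. Then $\nu=\nu^h$. Let $R=[1/8,1/4]^2$ and $f(x)=\Delta_Rh(x,\cdot)$. By (K1) and (K2), $f=f_1-f_2$ for real-valued Borel supermodular functions $f_1,f_2$ on $S$.

The boundary of $R$ is $\nu_C$-null, so \eqref{eq:field} and \eqref{eq:sandwich} give $f(x)=m_x(R)$ for $\mu_C$-almost every $x$. Because $\Delta_Ra_k=1$ and $\Delta_Rc_k=0$,
\[
 \pair{\mu_C}f=\nu_C(R)=Z^{-1}\sum_{k\ge1}\pair{\mu_C}{c_k}+\text{constant},\qquad C\in\Cop .
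\]
Taking $C=\Pi+t\psi$ with $\psi\in C_c^\infty(S)$ shows that $\mix f=Z^{-1}\sum_k\mix c_k$ as distributions.

Let $L=[1/8,1/2]^2$. If $\psi$ is supported in the interior of $L$, then \eqref{eq:quotient} and the additivity of increments give $|\pair{\mix f}\psi|\le\|\psi\|_\infty\Delta_L(f_1+f_2)$. So $\mix f$ has finite total variation there. But the functions $\mix c_k$ have disjoint supports, and each has $L^1$-norm $4$ on the interior of $L$. This is a contradiction.
\end{proof}

\section{Proofs for Section~\ref{sec:estimation}}

\subsection{Corollary~\ref{cor:estimation}}

\begin{proof}[Proof of Corollary~\ref{cor:estimation}]
For $n=2$, the integral in \eqref{eq:estimable} has degree at most two along mixtures. The converse follows from Theorem~\ref{thm:main}.

Let $h$ be an admissible kernel for $\kappa$, and put $(s_1,s_2,s_3,s_4)=(1,-1,-1,1)$. Given $x,x'\in S$, write $x^{[1]}=x$, $x^{[2]}=(x_1,x_2')$, $x^{[3]}=(x_1',x_2)$ and $x^{[4]}=x'$, and similarly for $y,y'$. Define
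\begin{align*}
 G(x,y)&=\iint\sum_{i,j=1}^4s_is_j\,h(x^{[i]},y^{[j]})\dd x'\dd y',\\
 \ell(y)&=\iint\sum_{j=1}^4s_j\,h(x',y^{[j]})\dd x'\dd y',
\end{align*}
with the value zero wherever an integral is undefined or not absolutely convergent. Set $h^\circ(x,y)=G(x,y)+\ell(x)+\ell(y)$.

Let $X,Y\sim\mu_C$ and $X',Y'\sim\mu_\Pi$ be independent. For $i\ge2$, both $X^{[i]}$ and $Y^{[i]}$ have law $\mu_\Pi$. By Proposition~\ref{prop:sections}, all terms are integrable, and
\[
 \E\,G(X,Y)=\kappa(C)-2b_\kappa(C,\Pi),\qquad\E\,\ell(Y)=b_\kappa(C,\Pi).
\]
Hence $\E\,h^\circ(X,Y)=\kappa(C)$.

Suppose that $\nu_C$ and $\nu_\Pi$ are finite, and let $V=\sum_{i,j}s_is_jh(X^{[i]},Y^{[j]})$. For fixed $i$, the sum over $j$ is a rectangle increment up to sign. So \eqref{eq:sandwich} gives $|V|\le\sum_im_{X^{[i]}}(S)$ almost surely. By symmetry, also $|V|\le\sum_jm_{Y^{[j]}}(S)$. These two bounds are independent, and each has mean $\nu_C(S)+3\nu_\Pi(S)$. Multiplying them and using Jensen's inequality, we obtain
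\[
 \E\,G(X,Y)^2\le\E V^2\le\{\nu_C(S)+3\nu_\Pi(S)\}^2 .
\]
Similarly, $|\ell|\le\int m_{x'}(S)\dd x'=\nu_\Pi(S)$. Thus the $L^2$-norm of $h^\circ(X,Y)$ is at most $\nu_C(S)+5\nu_\Pi(S)$.

The claims now follow from two standard facts \citep[Chapter~5]{serfling1980}. A $U$-statistic with an integrable kernel converges almost surely to its mean. If the kernel has order two and is square-integrable, the variance of the statistic is at most $2/n$ times that of the kernel.
\end{proof}

\subsection{Theorem~\ref{thm:sharp}}

We combine many affine measures of concordance through a cubic polynomial whose gradient is small compared with the sum of its absolute coefficients. Building such polynomials from matrices with unimodular entries and orthogonal rows is a classical idea; see \citet{bh1931}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Step 1: a cubic measure.}
For $j\ge1$, let $u_j=4^{-j}$, and let $O_j$ be the four-point orbit of $(u_j,1/2)$ under $\mathcal D_4$. Put
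\[
 t_j(C)=\frac1{2u_j}\sum_{z\in O_j}(C-\Pi)(z).
\]
We have $M-\Pi=u_j/2$ on $O_j$, and $C^\gamma-\Pi=\eps(\gamma)(C-\Pi)\circ\gamma^{-1}$. Hence each $t_j$ is an affine measure of concordance, and in particular takes values in $[-1,1]$.

Partition the positive integers into blocks $B_r$, $r\ge1$, of sizes $N_r=2^r$. Identify $B_r$ with $\{0,1\}^r$, and let $i\cdot j$ denote the inner product. For $t\in[-1,1]^{B_r}$, define
\[
 \Phi_r(t)=\frac4{N_r}\sum_{i\in B_r}t_i
 +N_r^{-5/2}\sum_{i,j,k\in B_r}(-1)^{i\cdot j+j\cdot k+k\cdot i}\,t_it_jt_k .
\]
The signs are symmetric in $i,j,k$. Thus, with $t_j'=(-1)^{i\cdot j}t_j$,
\[
 \frac{\partial\Phi_r}{\partial t_i}
 =\frac4{N_r}+3N_r^{-5/2}\sum_{j,k\in B_r}(-1)^{j\cdot k}\,t_j't_k' .
\]
The Hadamard matrix $((-1)^{j\cdot k})$ has operator norm $N_r^{1/2}$, so the last sum is at most $N_r^{3/2}$ in absolute value. Every partial derivative therefore lies in $[1/N_r,7/N_r]$. It follows that the odd polynomial $\Phi_r$ is increasing in each variable, with $|\Phi_r|\le7$ and $\Phi_r(1,\ldots,1)\ge1$. Define
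\[
 \kappa_3(C)=Z^{-1}\sum_{r\ge1}r^{-2}\,\Phi_r\bigl((t_j(C))_{j\in B_r}\bigr),\qquad
 Z=\sum_{r\ge1}r^{-2}\,\Phi_r(1,\ldots,1).
\]
The series converges uniformly, so $\kappa_3$ is a measure of concordance of degree at most three.

\smallskip
\emph{Step 2: $\kappa_3$ has no kernel.}
Let
\[
 \psi_j(u,v)=(u_j/2-|u-u_j|)^+\min\{v,1-v\},\qquad f_j=\mix\psi_j .
\]
The functions $f_j$ have zero margins and satisfy $|f_j|\le1$. They are supported in the disjoint strips $[u_j/2,3u_j/2]\times[0,1]$. Hence, for $s\in[-1,1]^{B_r}$, the function $C_s=\Pi+\sum_{j\in B_r}s_j\psi_j$ is a copula with density at most $2$.

On $\bigcup_iO_i$, the function $\psi_j$ vanishes except at $(u_j,1/2)$, where it equals $u_j/4$. So $t_j(C_s)=s_j/8$ for $j\in B_r$, and $t_j(C_s)=0$ otherwise. If \eqref{eq:estimable} held for $\kappa_3$ and all these copulas, then $H$ would be Lebesgue-integrable, because $C_0=\Pi$, and
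\[
 \frac{\Phi_r(s/8)}{Zr^2}
 =\int_{S^n}H(x^1,\ldots,x^n)\prod_{l=1}^n\Bigl(1+\sum_{j\in B_r}s_jf_j(x^l)\Bigr)\dd x^1\cdots\mathrm dx^n
\]
for all $s\in[-1,1]^{B_r}$. Both sides are polynomials in $s$, so their coefficients agree.

Since $\sum_j|f_j|\le1$, the absolute values of the coefficients on the right sum to at most $2^n\|H\|_1$. On the left, all triples $(i,j,k)$ that give the same monomial carry the same sign. The absolute values of the cubic coefficients therefore sum to $N_r^{1/2}/(512Zr^2)$. We conclude that
\[
 \frac{2^{r/2}}{512Zr^2}\le2^n\|H\|_1\qquad\text{for all }r\ge1,
\]
which is impossible. By Theorem~\ref{thm:main}, $\kappa_3$ cannot have degree at most two, so its exact degree is three.

\smallskip
\emph{Step 3: degrees $d\ge4$.}
Let $\rho$ be Spearman's rho and $\tau$ Kendall's tau. Put
\[
 \kappa_d'=\rho^d\quad(d\text{ odd}),\qquad
 \kappa_d'=\frac{\rho^{d-2}\tau+(d-2)\rho}{d-1}\quad(d\text{ even}).
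\]
In both cases the polynomial in $(\rho,\tau)$ is odd, is non-decreasing in each variable on $[-1,1]^2$, and equals $1$ at $(1,1)$. So $\kappa_d'$ is a measure of concordance of degree at most $d$. Along $(1-t)\Pi+tM$ we have $\rho=t$ and $\tau=(2t+t^2)/3$, so degree $d$ is attained there. Hence $(\kappa_3+\kappa_d')/2$ is a measure of concordance of exact degree $d$.

The measures $\rho$ and $\tau$ have bounded kernels in one and two observations, respectively. Multiplying kernels in independent observations gives a bounded kernel for $\kappa_d'$ in $d$ observations. If $(\kappa_3+\kappa_d')/2$ satisfied \eqref{eq:estimable} for all copulas with density at most $2$, then so would $\kappa_3$, with $\max\{n,d\}$ observations. This contradicts Step~2.
\end{proof}

\end{document}
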